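# How Often Can an Unknown Linear System Jump? Critical Jump Rates for Learning-Based Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Linear Quadratic (LQ) control of a system with $n$ states and $m$ inputs whose unknown matrices are redrawn from a prior, without notice, with probability $\varepsilon$ at each step. No stabilizing controller is given. We ask for the critical rate $\varepsilon_c$ at which finite expected average cost first becomes impossible.

First, take a prior with bounded density whose compact support satisfies a generic controllability condition, and scale it by $\sigma\ge1$. Then $\varepsilon_c$ is of order $\sigma^{-2\kappa}$. Here $\kappa=n+\lceil n/m\rceil-1$ if the input matrix is known and has rank $m$, and $\kappa=2n$ if both matrices are unknown and $m=1$. With several unknown inputs, $\kappa=n-1+\min_{k\le m}(k+\lceil n/k\rceil)$ is attainable. This value is optimal among policies whose gain is bounded independently of $\sigma$, and is within $\min(m-1,2\sqrt n)$ of optimal among all policies.

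Second, suppose that the input matrix is known and has full row rank, and that the state matrix has a mildly truncated Gaussian prior with independent rows of common covariance. Then $1/\varepsilon_c$ equals an explicit expected squared determinant, up to factors polynomial in the dimension and the size of the prior. All impossibility results hold even if the jump times are announced, while our policies never observe them.

## I. Introduction

A main reason to let a controller learn is that the plant may change. Each change makes old data useless, and an unstable plant amplifies its state while new data are collected. If changes are frequent enough, these transients compound. Before asking how small the regret of a learning controller can be, one should therefore ask how often the plant may change before every controller fails.

Ouyang, Gagrani and Jain [1] introduced a natural model for this question, in which the system matrices are redrawn from a prior at hidden jump times. They give an $\tilde O(T^{(2+\alpha)/3})$ bound on the expected regret of restarted Thompson sampling when $T^\alpha$ jumps are expected. They assume that the optimal gain of every possible model stabilizes every other one. Luo, Gupta and Kolar [2] obtain regret $\tilde O(\sqrt{ST})$ with $S$ switches, given a sequence of stabilizing controllers. In both works, an assumption supplies stability.

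Without such an assumption, the question belongs to the study of the limits of feedback [3]. The uncertainty threshold principle [4] covers parameters redrawn at every step, when nothing can be learned. Meyn and Caines [5] treat a scalar plant with a Gauss–Markov pole. For finitely many known modes with hidden Markov switching, slow switching permits adaptive stabilization [6]. Necessary and sufficient conditions for such systems appear in [7] and, in continuous time, in [8]. Sufficient conditions for unknown switched or time-varying systems appear in [9], [10]. These results do not give the order of the tolerable jump rate when each jump produces a new, unknown system.

The closest lower bound is due to Chen and Hazan [11]. They show that a fixed Gaussian state matrix of large enough variance forces a transient of size $2^{\Omega(n)}$. To locate a critical jump rate, one needs the sharp size of the transient. One also needs a policy that attains it without knowing which of its data are stale.

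We do this in two regimes. In the first, the dimension is fixed and a general prior is scaled by $\sigma$. The state then grows by a factor of order $\sigma$ per step until the controller can cancel it. We bound the number of steps this takes (Theorem 1). The count is exact if the input matrix is known, if there is one input, or if the gains are bounded. In the remaining case a gap of at most $\min(m-1,2\sqrt n)$ steps is left open.

In the second regime, the prior is Gaussian, the system is fully actuated through a known input matrix, and the dimension may be large. We find the critical rate up to polynomial factors (Theorem 2). For entries of variance $s/n$ with $s>1$, it is $\exp(-n(\log s-1+1/s)+O(\log n))$.

Several ingredients come from earlier work. The Gaussian query argument is used in [11], [12]. Recent-data windows with small dither appear in [9], and control based on a consistent model appears in [10]. Cancelling the identified part of the dynamics is the idea of [13]. Our pilot signal is related to control watermarking [14].

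## II. Problem Formulation

### A. Preliminaries: LQ Control with a Jumping Parameter

Consider the system
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad x_0=0,$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and the $w_t$ are independent $N(0,I)$ vectors. Write $\Theta_t=[A_t,B_t]$ and $z_t=(x_t,u_t)$.

The parameter $\Theta_0$ is drawn from a prior. At each time $t\ge1$, independently of everything else, a jump occurs with probability $\varepsilon$. At a jump, $\Theta_t$ is a new independent draw from the prior. Otherwise $\Theta_t=\Theta_{t-1}$.

A *policy* chooses $u_t$ as a measurable function of $x_{0:t}$, $u_{0:t-1}$ and private randomness. An *informed policy* may also use all the jump times. For positive definite $Q$ and $R$, the average cost is
$$J=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\big[x_t^\top Qx_t+u_t^\top Ru_t\big].$$
The *critical jump rate* is
$$\varepsilon_c=\inf\{\varepsilon\in(0,1]:\ J=\infty\text{ for every policy}\},$$
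with $\varepsilon_c=1$ if the set is empty.

A *block* is an interval of $L$ steps. The jumps after its first step form its *pattern* and cut it into *pieces*. A piece that starts at one of these jumps is *fresh*, since its parameter is independent of the past.

### B. Priors of Large Amplitude

In the first regime, the prior is the law of $\sigma\Theta$, where $\sigma\ge1$ and $\Theta=[A,B]\sim\mu$.

**Assumption 1.** The law $\mu$ has compact support $\Omega$, and one of the following holds.

- **(K)** $B$ is a known matrix of rank $m\le n$, and $A$ has a bounded density.
- **(U)** The pair $[A,B]$ has a bounded density.

Let $\nu=\lceil n/m\rceil$. In case (K), let $k=m$. In case (U), let $k$ minimize $k+\lceil n/k\rceil$ over $1\le k\le m$. Put $h=\lceil n/k\rceil$ and define two exponents:

| Case | $\kappa_0$ | $\kappa$ |
|---|---|---|
| (K) | $n+\nu-1$ | $n+\nu-1$ |
| (U) | $n+\nu$ | $n+k+h-1$ |

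In case (U) with $m=1$, both equal $2n$. Comparing with the choices $m$ and $\min(m,\lceil\sqrt n\rceil)$ for $k$ gives $0\le\kappa-\kappa_0\le\min(m-1,2\sqrt n)$.

Let $B'$ consist of the first $k$ columns of $B$. The next assumption is needed only for achievability.

**Assumption 2.** For every $[A,B]\in\Omega$, the first $n$ columns of $[B',AB',A^2B',\dots]$ are linearly independent.

This excludes the zero set of one nonzero polynomial. For $m=1$, it is ordinary controllability.

### C. Gaussian Priors

**Assumption 3.** The matrix $B$ is known and has rank $n$. Also $A=\bar A+GC$, where $\bar A$ is known and $C=\Sigma^{1/2}$ for a known $\Sigma\succ0$. The matrix $G$ is a standard Gaussian $n\times n$ matrix, conditioned on a compact set $\Omega_G$ of Gaussian measure at least $1/2$.

This is the truncated Gaussian form of prior used in [1], with the input matrix known. Let $e_\ell(\Sigma)$ be the $\ell$th elementary symmetric polynomial of the eigenvalues of $\Sigma$. Define
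$$a_\ell=\ell!\,e_\ell(\Sigma),\qquad \Gamma=\sum_{\ell=0}^n a_\ell,\qquad H=\max\Big\{2,\ n,\ \|C\|,\ \max_{G\in\Omega_G}\|G\|\Big\}.$$
For untruncated $G$ we have $\Gamma=\mathbb E\det(I+GC)^2$. To see this, diagonalize $C$ and expand in principal minors, which are orthogonal in $L^2$.

## III. Control Policies

### A. Deadbeat Control on the Longest Consistent Suffix

Under Assumption 2 there is a continuous gain $K(\Theta)$ on $\Omega$, depending only on $(A,B')$, such that
$$(A+B'K(\Theta))^h=0.\tag{1}$$
It comes from Luenberger's canonical form [15]. Write the $n$ independent columns as $A^rb_l$ with $r<h_l$, where $h_l\in\{h-1,h\}$. Let $c_l$ be the dual basis vector of $A^{h_l-1}b_l$. Then $K=-[c_l^\top A^{h_l-1}B']^{-1}[c_l^\top A^{h_l}]$, where the rows are indexed by $l$. The inverted matrix is unit triangular.

Let $n'=n$ in case (K) and $n'=n+k$ in case (U). Then $\kappa+1=n'+h$. Put $W=n'(h+1)+h$.

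**Algorithm 1** (parameters $\eta\in(0,1]$ and $\delta>0$). At time $t$:

1. Find the largest $\ell\le\min(t,W)$ for which some $\hat\Theta\in\Omega$ satisfies $|x_{s+1}-\sigma\hat\Theta z_s|\le\delta$ for all $t-\ell\le s<t$.
2. Let $\hat\Theta_t$ be the lexicographically first such model.
3. Draw $\zeta_t$ uniformly from the unit ball of $\mathbb R^k$. Apply $u'_t=K(\hat\Theta_t)x_t+\eta|x_t|\zeta_t$ on the first $k$ inputs, and zero on the others.

The gain of this policy is bounded independently of $\sigma$, $\eta$ and $\delta$. Hence there is $b\ge1$, depending only on $\mu$, such that
$$|x_{t+1}|\le b\sigma|x_t|+|w_t|.\tag{2}$$

### B. Least-Squares Control with a Pilot

In high dimension, the loss of a factor $b$ per step is too large. The second policy detects jumps promptly. It adds a large signal in a direction whose response has just been measured. If no jump occurs, that response can be cancelled at the next step. If a jump occurs, the signal exposes it.

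Under Assumption 3 we can choose $v_t=\bar Ax_t+Bu_t$ freely, using a fixed right inverse of $B$. Put $y_t=Cx_t$. The controller observes
$$o_t=x_{t+1}-v_t=G_ty_t+w_t.$$

**Algorithm 2** (parameter $\delta>0$). Keep matrices $Y$ and $O$, initially empty. Every step is a learning step, except the one immediately after an alarm.

*Learning step.*

1. Let $\alpha_t$ minimize $|y_t-Y\alpha|^2+\delta^2|\alpha|^2$, and let $d_t^2$ be the minimum value.
2. Apply $v_t=-O\alpha_t+H^{18}d_t\,x_t/|y_t|$. The last term is zero if $y_t=0$.
3. Append $y_t$ to $Y$ and $o_t$ to $O$ as columns.
4. The step *passes* if $O^\top O\preceq4H^2(Y^\top Y+\delta^2I)$. Otherwise raise an *alarm* and empty $Y$ and $O$.

*Scrambling step (after an alarm).* Draw $v_t$ uniformly from the ball of radius $n(H|y_t|+\delta)$. Store nothing.

## IV. Analysis for Priors of Large Amplitude

**Theorem 1.** *Under Assumption 1 there is $c\in(0,1]$, depending only on $\mu$, such that the following hold for all $\sigma\ge1$, $\varepsilon\in(0,1]$ and $p>0$.*

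*(a) If $\varepsilon(c\sigma)^{p\kappa_0}>4^{\kappa_0}$, then under every informed policy $\mathbb E|x_t|^p$ grows exponentially along an arithmetic progression of times.*

*(b) For informed policies with $|u_t|\le\beta(1+|x_t|)$, part (a) holds with $\kappa$ in place of $\kappa_0$. The constant $c$ then also depends on $\beta$.*

*(c) Suppose that Assumption 2 also holds and that*
$$\Phi:=\sum_{\ell=1}^{\kappa}\varepsilon(1-\varepsilon)^{\ell-1}(b\sigma)^{p\ell}<1.$$
*Then Algorithm 1, with suitable $\eta$ and $\delta$, satisfies $\sup_t\mathbb E|x_t|^p<\infty$.*

Taking $p=2$ gives the critical rate.

**Corollary 1.** *Under Assumptions 1 and 2,*
$$\kappa^{-1}(b\sigma)^{-2\kappa}\le\varepsilon_c\le4^{\kappa_0}(c\sigma)^{-2\kappa_0}.$$
*In particular, $\varepsilon_c\asymp\sigma^{-2(n+\lceil n/m\rceil-1)}$ in case (K), and $\varepsilon_c\asymp\sigma^{-4n}$ in case (U) with one input.*

**Remark 1.** As $p\to0$, we have $\Phi\to1-(1-\varepsilon)^\kappa$. So under Assumptions 1 and 2, some moment of the state can be kept bounded for every $\varepsilon<1$ and every $\sigma$. If $c\sigma>1$, no policy keeps all moments bounded, however rare the jumps are.

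We first prove the impossibility results. The following lemma turns a single transient into divergence.

**Lemma 1.** *Fix a norm, a length $\ell$, and $S_0,\gamma>0$. Suppose that every fresh piece of length $\ell$ that starts with $\|x\|\ge S_0$ multiplies $\|x\|$ by at least $\gamma$ with probability at least $1/2$, given the past and the jump times. If $\varepsilon(1-\varepsilon)^{\ell-1}\gamma^p>2$, then $\mathbb E\|x_{1+N\ell}\|^p$ grows exponentially in $N$.*

*Proof.* The hypothesis implies $\gamma>1$. Because of the noise, $\|x_1\|\ge S_0$ with probability bounded below, whatever the input and the jump times. The steps $1,\dots,N\ell$ form $N$ fresh pieces of length $\ell$ with probability $(\varepsilon(1-\varepsilon)^{\ell-1})^N$. Given these events, all the pieces amplify with probability at least $2^{-N}$. ∎

We use a standard consequence of rotation invariance [11], [12]. Let $q_0,q_1,\dots$ be orthonormal queries to a standard Gaussian matrix $\Theta$. Each $q_t$ may depend on the earlier answers $g_s=\Theta q_s$. Then the answers are independent $N(0,I)$ vectors. Given any initial set of answers, $\Theta$ remains standard Gaussian on the orthogonal complement of the queries made.

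To apply this, fix the noise and the policy's randomness. Let $\Theta$ be constant, with its unknown entries standard Gaussian. Put $\mathcal L_0=\{0\}$ in case (U) and $\mathcal L_0=\{0\}\times\mathbb R^m$ in case (K). While $\mathcal L_t$ is a proper subspace, choose a unit vector $q_t\perp\mathcal L_t$ with
$$z_t\in\mathcal L_{t+1}:=\mathcal L_t+\operatorname{span}(q_t),\qquad \rho_t:=q_t^\top z_t=\operatorname{dist}(z_t,\mathcal L_t).$$
Then
$$x_{t+1}=\xi_t+\rho_tg_t,\tag{3}$$
where $z_t,q_t,\rho_t,\xi_t$ are functions of $g_0,\dots,g_{t-1}$.

The next lemma says that a short trajectory ending near zero can make almost no use of an unexplored direction. It places no bound on the inputs, and the later inputs may even depend on the true parameter.

Fix $i\ge0$ with $im<n$. Let $\Pi$ be the orthogonal projection onto the complement of the range of $\mathcal C=[B,\dots,A^{i-1}B]$, with $\Pi=I$ if $i=0$. For $f\in\mathbb R^{i+1}$, write $f(A)=\sum_{r=0}^if_rA^{i-r}$. Call $\Theta$ *generic* if $\mathcal C$ has rank $im$ and $\Pi f(A)\ne0$ for all $f\ne0$. The generic parameters form an open set. If $i=0$, every parameter is generic.

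**Lemma 2.** *(i) If $B$ has rank $m$, then $[A,B]$ is generic for almost every $A$.*

*(ii) Let $\mathcal K$ be a compact set of generic parameters. Fix a matrix $\Theta^\circ$, a unit vector $q$, a vector $z_0$ and $\gamma>0$. Call $g\in\mathbb R^n$ bad if $\Theta=\Theta^\circ+gq^\top\in\mathcal K$ and there are $z_r=(x_r,u_r)$, $1\le r\le i$, with $|e|<\gamma|f|$. Here*
$$f_r=q^\top z_r,\qquad e_r=x_{r+1}-\Theta z_r\quad(0\le r\le i),\qquad x_{i+1}=0.$$
*The bad set has standard Gaussian measure at most $C_{\mathcal K}\gamma$, where $C_{\mathcal K}$ depends only on $\mathcal K$.*

*Proof.* (i) Let $i\ge1$. Almost every $A$ has distinct eigenvalues. Then $f(A)\ne0$ for $f\neq0$, because $i<n$. If $\Pi f(A)=0$, the range of $f(A)$ is a nonzero $A$-invariant subspace of the range of $\mathcal C$.

So it suffices that $\mathcal C$ has rank $im$ and $(\Pi,A)$ is observable. After multiplying $\Pi$ by $\det(\mathcal C^\top\mathcal C)$, these are polynomial rank conditions in $A$. One example is therefore enough. Choose a basis $\mathsf e_1,\dots,\mathsf e_n$ in which the columns of $B$ are $\mathsf e_1,\mathsf e_{i+1},\dots,\mathsf e_{(m-1)i+1}$. Let $A$ be the shift $\mathsf e_r\mapsto\mathsf e_{r+1}$, with $A\mathsf e_n=0$. The range of $\mathcal C$ is $\operatorname{span}(\mathsf e_1,\dots,\mathsf e_{im})$, which contains no nonzero invariant subspace.

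(ii) Unrolling the definition of $e$ and applying $\Pi$ removes the inputs $u_1,\dots,u_i$:
$$\Pi A^i\Theta z_0=-\Pi\sum_rA^{i-r}e_r.\tag{4}$$
Let $g$ and $g'$ have witnesses $(f,e)$ and $(f',e')$, labelled so that $|f'|\ge|f|$. Relative to the parameter $\Theta$ of $g$, the second trajectory has residuals $e'_r+f'_r(g'-g)$. Apply (4) to both trajectories and subtract. For parameters in a bounded set, this gives
$$|\Pi f'(A)(g'-g)|=\Big|\Pi\sum_rA^{i-r}(e_r-e'_r)\Big|\le C_1\gamma|f'|.\tag{5}$$

By genericity and compactness, we can cover the product of $\mathcal K$ and the unit sphere of $\mathbb R^{i+1}$ by finitely many bounded open products $U\times V$ with the following property. Each has a unit vector $v$ such that $|\Pi f(A)v|\ge c_1>0$ for all $\Theta\in U$ and $f\in V$.

For one such product, consider the $g$ whose parameter lies in $U$ and which have a witness with $f/|f|\in V$. They form an open set. By (5), this set meets every line parallel to $v$ in a set of diameter at most $C_1\gamma/c_1$. Fubini's theorem and a sum over the cover complete the proof. ∎

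**Lemma 3.** *Under Assumption 1 there are $c\in(0,1]$ and $S_0$, independent of $\sigma$, with the following property. Under any informed policy, a fresh piece of length $\ell\le\kappa_0$ that starts with $|x|\ge S_0$ multiplies $|x|$ by at least $c\sigma^\ell$ with conditional probability at least $1/2$. If $|u_t|\le\beta(1+|x_t|)$, the same holds for $\ell\le\kappa$, with constants depending on $\beta$.*

*Proof.* Start the clock at the beginning of the piece, and let $S=|x_0|\ge1$. Divide $z_t$ by $\sigma^tS$ and $w_t$ by $\sigma^{t+1}S$. The rescaled system has parameter $\Theta\sim\mu$ and $|x_0|=1$. Let $j=\kappa_0$. If $\ell<j$, extend the trajectory to time $j$ with the same parameter, zero inputs and zero noise. Put
$$E=|x_j|+\sum_{t<j}|w_t|.$$

Write $X\lesssim X'$ if $\mathbb P(X>MX')\to0$ as $M\to\infty$, uniformly over initial states, deterministic policies and fixed noise sequences. We claim that
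$$1\lesssim E.\tag{6}$$
This suffices. Compactness of $\Omega$ bounds $E$ by a constant times $|x_\ell|+\sum|w_t|$, and the rescaled noise tends to zero in probability as $S\to\infty$.

The law $\mu$ is at most a constant multiple of the standard Gaussian law on the unknown entries. We may therefore prove (6) under that law and use (3).

Take $i=\nu-1$, so that $im<n$, and let $t=j-\nu$. Let $q\perp\mathcal L_t$ be a unit vector determined by $g_0,\dots,g_{t-1}$. Condition on these answers and on $\Theta(I-qq^\top)$. Then $z_t$ is fixed and $\Theta q$ is standard Gaussian. The residual vector of $z_t,\dots,z_{j-1}$ in Lemma 2 has norm at most $E$. By Lemma 2(i), we can choose $\mathcal K$ with probability arbitrarily close to one. Lemma 2(ii) then gives
$$|q^\top z_r|\lesssim E\qquad(t\le r<j).\tag{7}$$

*Case (K).* Here $t=n-1$, and (7) with $q=q_{n-1}$ gives $\rho_{n-1}\lesssim E$. For $r<n-1$, project (3) onto a unit normal of $\mathcal L_{r+1}$. Gaussian anti-concentration gives $\rho_r\lesssim\rho_{r+1}$. Since $\rho_0=1$, (6) follows.

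*Case (U).* Here $t=n$. Apply (7) to an orthonormal basis of $\mathcal L_n^\perp$. Since $z_r\in\mathcal L_n$ for $r<n$, we get $\operatorname{dist}(z_r,\mathcal L_n)\lesssim E$ for all $r<j$. The restriction of $\Theta$ to $\mathcal L_n$ is the square Gaussian matrix $[g_0,\dots,g_{n-1}]$. Therefore
$$|z_r|\lesssim|x_{r+1}|+|w_r|+\operatorname{dist}(z_r,\mathcal L_n).\tag{8}$$
Backward induction from $r=j-1$ gives $1=|x_0|\lesssim E$.

The extension to $j=\kappa$ for bounded gains is proved in the appendix. ∎

For achievability, call a pattern *good* if its first piece has length at least $W$, or if some fresh piece has length at least $\kappa+1$. The next lemma is also proved in the appendix.

**Lemma 4.** *Let Assumptions 1 and 2 hold, and fix $\sigma$, $L$ and $\alpha\in(0,1)$. There are $\eta$, $\delta$ and $S_0$ such that Algorithm 1 has the following property. If a block starts at $t_0$ with $|x_{t_0}|\ge S_0$, then given the past, $\Theta_{t_0}$ and any good pattern,*
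$$\mathbb P\big(|x_{t_0+L}|>\alpha|x_{t_0}|\big)\le\alpha.$$

*Proof of Theorem 1.* For (a), combine Lemmas 1 and 3. If $\varepsilon\le1/2$, take $\ell=\kappa_0$. Then
$$\varepsilon(1-\varepsilon)^{\ell-1}(c\sigma^\ell)^p\ge2^{1-\kappa_0}\varepsilon(c\sigma)^{p\kappa_0}>2.$$
If $\varepsilon>1/2$, take $\ell=1$ and note that the hypothesis gives $(c\sigma)^p>4$. Part (b) is proved in the same way.

For (c), put $\Lambda=(b\sigma)^L$. A pattern that is not good has a first piece shorter than $W$, and all its later pieces have length at most $\kappa$. It therefore has at least $(L-W)/\kappa-1$ interior pieces. An interior piece of length $\ell$ contributes the probability factor $\varepsilon(1-\varepsilon)^{\ell-1}$. Summing over patterns gives
$$\Lambda^p\,\mathbb P(\text{not good})\le W(b\sigma)^{p(W+\kappa)}\sum_{N\ge(L-W)/\kappa-1}\Phi^N.$$

Choose $L$ so that $(2\Lambda)^p\,\mathbb P(\text{not good})\le1/8$. Then choose $\alpha$ with $\alpha^p+(2\Lambda)^p\alpha\le1/8$, and take $\eta,\delta$ from Lemma 4.

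By (2), $|x_{t_0+L}|\le\Lambda(|x_{t_0}|+\sum|w_t|)$. This is at most $2\Lambda|x_{t_0}|$ unless $\sum|w_t|>|x_{t_0}|$, and that event contributes at most a constant to the $p$th moment. Hence
$$\mathbb E\big[|x_{t_0+L}|^p\mid\text{past}\big]\le\tfrac12|x_{t_0}|^p+\text{const}.$$
Iterate over blocks, and use (2) within each block. ∎

## V. Analysis for Gaussian Priors

The constants of Theorem 1 depend on the dimension. For Gaussian priors we can track this dependence.

**Theorem 2.** *Let Assumption 3 hold.*

*(a) If $\varepsilon\le1/(2n)$ and $\varepsilon\Gamma\ge2^{20}n^4$, then every informed policy has infinite average cost.*

*(b) If $\varepsilon\Gamma\le H^{-170}$, then Algorithm 2 with a suitable $\delta$ has finite average cost.*

*Consequently, $H^{-170}/\Gamma\le\varepsilon_c\le2^{21}n^5/\Gamma$.*

The polynomial factors have not been optimized. They do not affect the exponential rate.

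**Corollary 2.** *Under Assumption 3, let $\Sigma=(s/n)I$ with $s>1$ fixed, and let $\Omega_G=\{\|G\|\le3\sqrt n\}$. As $n\to\infty$,*
$$\log\varepsilon_c=-n\Big(\log s-1+\frac1s\Big)+O(\log n).$$

Indeed, $\Gamma=(s/n)^n\,n!\sum_{r\le n}(n/s)^r/r!\sim\sqrt{2\pi n}\,(se^{1/s-1})^n$.

We begin with the size of the transient. Write $\operatorname{vol}$ for the volume of the parallelepiped spanned by a list of vectors. Define the Krylov distance
$$\omega_r(\Delta,y)=\operatorname{dist}\big(\Delta^ry,\ \operatorname{span}(y,\dots,\Delta^{r-1}y)\big).$$

**Lemma 5.** *(i) Under any informed policy, a fresh piece of length $1\le\ell\le n$ multiplies $|y|^2$ by at least $2^{-16}n^{-3}a_\ell$ with conditional probability at least $1/2$.*

*(ii) For every fixed $y$ and $r$, we have $\mathbb E\,\omega_r(CG,y)^2\le2\Gamma|y|^2$.*

*Proof.* Truncation multiplies probabilities by at most two, so we work with untruncated $G$. Fix the noise and the policy's randomness, and let $y_0\ne0$. Put $\rho_t=\operatorname{dist}(y_t,\operatorname{span}(y_0,\dots,y_{t-1}))$.

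As in (3), for $t<n$ we have $\rho_t>0$ almost surely and $y_{t+1}=\rho_t\gamma_t$. Here $\gamma_t=C(g_t+\xi_t)$, and the shift $\xi_t$ depends only on earlier answers. Therefore
$$\rho_r=\operatorname{vol}(y_0,\gamma_0,\dots,\gamma_{r-1}),\qquad |y_\ell|=\operatorname{vol}(y_0,\gamma_0,\dots,\gamma_{\ell-2})\,|\gamma_{\ell-1}|.\tag{9}$$

The last expression is a seminorm in each $\gamma_t$. Anderson's inequality [16] states that a shift cannot increase the standard Gaussian measure of a symmetric convex set. Remove the shifts one at a time, starting with the last, and condition on all the other $g_s$ each time. This shows that $|y_\ell|$ stochastically dominates its value with zero shifts.

Now take zero shifts, and let $P$ project onto $y_0^\perp$. By the Cauchy–Binet formula, $|y_\ell|^2/|y_0|^2$ has mean
$$(\ell-1)!\,e_{\ell-1}(P\Sigma P)\operatorname{tr}\Sigma\ \ge\ a_\ell/\ell.$$
The inequality follows from eigenvalue interlacing and the bound $e_\ell(\Sigma)\le\operatorname{tr}\Sigma\cdot e_{\ell-1}(\lambda_2,\dots,\lambda_n)$, where $\lambda_1\ge\dots\ge\lambda_n$ are the eigenvalues of $\Sigma$.

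Let $X$ be this ratio divided by its mean. The same expansion shows that $X$ is a convex combination of variables, each distributed as the independent product $\chi_1^2\prod_{r=1}^{\ell-1}(\chi_r^2/r)$. The moment $\mathbb E(\chi_r^2/r)^{-1/4}$ is at most $1.73$ for $r=1$, at most $1.23$ for $r=2$, and at most $(r/(r-2))^{1/4}$ for $r\ge3$. By convexity, $\mathbb EX^{-1/4}\le4\sqrt n$. Markov's inequality gives $\mathbb P(X\le2^{-16}n^{-2})\le1/4$, which proves (i).

With zero shifts, $y_{t+1}$ is $CG$ applied to the part of $y_t$ orthogonal to its predecessors. So $y_r$ is a monic polynomial of degree $r$ in $CG$ applied to $y_0$, and $\rho_r=\omega_r(CG,y_0)$. By (9),
$$\mathbb E\,\omega_r^2\le|y_0|^2\,\mathbb E\operatorname{vol}(Cg_0,\dots,Cg_{r-1})^2=a_r|y_0|^2$$
for $r<n$. For $r\ge n$ we have $\omega_r=0$. This proves (ii). ∎

We next record the deterministic properties of Algorithm 2. Stored data always satisfy the test. The vector $(Y\alpha_t,\delta\alpha_t)$ is an orthogonal projection of $(y_t,0)$. Hence $|O\alpha_t|\le2H|y_t|$. Also $d_t\le|y_t|$. Every step therefore satisfies
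$$|y_{t+1}|\le H^{19}|y_t|+H|w_t|+H^2\delta.\tag{10}$$

At a passing step, apply the test to the vector $(-\alpha_t,1)$. The prediction error $\tilde o_t=o_t-O\alpha_t$ then satisfies
$$|\tilde o_t|\le H^2(d_t+\delta).\tag{11}$$
Moreover $y_{t+1}=C\tilde o_t+\psi_ty_t$, where $\psi_t=H^{18}d_t/|y_t|\le H^{18}$. Use the coefficient $\psi_t$ on the last column in the next least-squares problem. This gives
$$d_{t+1}\le H^3d_t+O(1),\qquad \big||y_{t+1}|-H^{18}d_t\big|\le H^3d_t+O(1).\tag{12}$$
Here and below, $O(\cdot)$ and $o(\cdot)$ may depend on $\delta$, $L$ and the prior. They are uniform over histories. Call a piece *quiet* if $\sum|w_t|^2\le\delta^2$ over it.

**Lemma 6.** *Consider a piece $[\tau,\tau+\ell)$ with $\ell\le L$ under Algorithm 2, and let $S=|y_\tau|\to\infty$.*

*(i) If the piece is quiet, then $|y_{\tau+\ell}|\le H^{76+3\ell}S+O(1)$.*

*(ii) If it is quiet and $\ell\ge2n+3$, then $|y_{\tau+\ell}|=o(S)$.*

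*(iii) If it is fresh, then given the past and the pattern,*
$$\mathbb E\big[|y_{\tau+\ell}|^2\,\mathbf 1_{\rm quiet}\big]\le H^{166}\Gamma S^2+o(S^2).$$

*Proof.* If all stored data come from one quiet piece, then $|O\alpha|\le H|Y\alpha|+\delta|\alpha|$ for all $\alpha$, so the test passes. A quiet piece therefore has at most one alarm, at most one scrambling step, and at most two runs of passing steps. By (12), a run of length $r$ multiplies $|y|$ by at most $H^{19+3r}$, up to an additive constant. Together with (10), this proves (i).

If $\ell\ge2n+3$, some run contains $n+1$ consecutive steps. Let $Y'$ contain their vectors $y_t$. Take successive Schur complements, and note that additional stored columns can only decrease $d_t$. Since $Y'$ has rank at most $n$,
$$\prod_t(d_t^2+\delta^2)\le\det(Y'^\top Y'+\delta^2I)\le\delta^2(\|Y'\|^2+\delta^2)^n=O(S^{2n}).$$
There are $n+1$ factors, so some $d_t$ is $o(S)$. Now (12) and (10) give (ii).

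For (iii), we may assume $\ell\le2n+2$. Say that the jump is *missed* if step $\tau$ is a learning step that starts with stored data and passes.

*Missed jumps.* If there are stored data at time $\tau$, then step $\tau-1$ passed. By (12), $d_\tau\le H^3S/(H^{18}-H^3)+O(1)$. By (11), a miss in a quiet piece then requires $|Gy_\tau-O\alpha_\tau|\le H^{-12}S$ for large $S$.

Any ball of radius $\gamma$ has standard Gaussian measure at most $\gamma^n$. So this event has probability at most $2H^{-12n}$. By (i), it contributes at most $H^{165}S^2+o(S^2)$.

*Other jumps.* Otherwise a learning step with empty data is due at a time $t_1\in\{\tau,\tau+1,\tau+2\}$. The value of $t_1$ is determined by the algor's state at time $\tau$. If $\tau+\ell\le t_1$, then (10) suffices. If not, put $r=\tau+\ell-1-t_1$. We claim that in a quiet piece
$$d_{t_1+r}\le\omega_r(CG,y_{t_1})+o(S).\tag{13}$$

Suppose this fails along a sequence with $S\to\infty$. Pass to a subsequence on which $G$ and all $y_t/S$ and $d_t/S$ converge. If some $d_t/S$ with $t_1\le t\le t_1+r$ tends to zero, then so do the later ones by (12), and (13) holds.

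In the remaining case, the limits of $y_{t_1}/S,\dots,y_{t_1+r}/S$ are linearly independent. The coefficients $\alpha_t$ then converge to ordinary least-squares coefficients. The limits obey
$$y_{t+1}=CG(y_t-Y\alpha_t)+\psi_ty_t.$$
They are therefore monic polynomials of successive degrees in $CG$, applied to the first limit. So the limit of $d_{t_1+r}/S$ is the corresponding Krylov distance, and $\omega_r$ is continuous at such a point. This proves (13).

If $t_1=\tau$, then $y_{t_1}$ is independent of $G$, and Lemma 5(ii) applies directly. Otherwise step $t_1-1$ is a scrambling step. Put $\varrho=H|y_{t_1-1}|+\delta$, which is at most $H^{20}S+O(1)$ in a quiet piece.

Given $G$, the noise and the earlier history, $x_{t_1}$ is uniform on a ball of radius $n\varrho$ whose centre has norm at most $\varrho$. Its density is at most $e$ times the uniform density on the centred ball of radius $(n+1)\varrho$. By homogeneity of $\omega_r$ and Lemma 5(ii), the contribution of $\omega_r^2$ is at most $H^{49}\Gamma S^2+o(S^2)$.

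By (12) and (13), these cases contribute at most $H^{87}\Gamma S^2+o(S^2)$. Adding the missed jumps proves (iii). ∎

*Proof of Theorem 2.* Under the hypotheses of (a), we have $\Gamma\ge2$. So some $\ell\ge1$ has $a_\ell\ge\Gamma/(2n)$. Also $(1-\varepsilon)^{\ell-1}\ge1/2$. Hence
$$\varepsilon(1-\varepsilon)^{\ell-1}\,2^{-16}n^{-3}a_\ell\ge2^{-18}n^{-4}\varepsilon\Gamma>2.$$
Lemmas 1 and 5(i), with the norm $|Cx|$, prove (a).

For (b), fix a block and a pattern, and apply Lemma 6 to the pieces in turn. For any $\gamma>0$, each $o(S^2)$ term is at most $\gamma S^2$ plus a constant. As $\gamma\to0$, a pattern with a piece longer than $2n+2$ gives a vanishing coefficient of $|y_{t_0}|^2$.

Every other pattern has $N\ge L/(2n+2)-1$ jumps. There are at most $(2n+2)^N$ such patterns with $N$ jumps, and each has probability at most $\varepsilon^N$. On the event that all pieces are quiet, the total coefficient of $|y_{t_0}|^2$ therefore has limit at most
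$$H^{152+6(2n+2)}\sum_{N\ge L/(2n+2)-1}\big((2n+2)\,\varepsilon H^{166}\Gamma\big)^N.$$
The ratio of this series is at most $1/2$, and the expression does not involve $\delta$. Choose $L$ so that it is at most $1/8$.

By (10), the event that some piece is not quiet contributes at most
$$2H^{38L}\,\mathbb P\Big(\sum_{t_0\le t<t_0+L}|w_t|^2>\delta^2\Big)|y_{t_0}|^2+\text{const}.$$
Choose $\delta$ to make this coefficient at most $1/8$, and then take $\gamma$ small. We obtain
$$\mathbb E\big[|y_{t_0+L}|^2\mid\text{past}\big]\le\tfrac12|y_{t_0}|^2+\text{const}.$$
Since $|x_t|+|u_t|=O(|y_t|+1)$, the average cost is finite.

Finally, if $2^{20}n^4/\Gamma\le1/(2n)$, then (a) gives $\varepsilon_c\le2^{20}n^4/\Gamma$. Otherwise $2^{21}n^5/\Gamma>1\ge\varepsilon_c$. ∎

**Remark 2.** The proof of (a) allows arbitrary adapted shifts in (9). It therefore also applies to any input matrix, including an unknown one that is redrawn at the jumps independently of $G$.

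## VI. Conclusion

Without mutual stabilization, the jump model of [1] can have a critical rate at which no policy has finite cost. In the two regimes studied here, that rate is essentially the reciprocal of the squared transient caused by learning one new system. Where our bounds match, announcing the jump times does not improve the exponent.

Two problems remain open. The first is whether gains that grow with $\sigma$ can improve on $\kappa$ when there are several unknown inputs. The second is to find the high-dimensional exponent when the input matrix is unknown or the system is underactuated.

## Appendix

*Proof of Lemma 3 for bounded gains.* Only case (U) remains. The rescaling preserves the gain bound, and we must prove (6) with $j=\kappa$.

Suppose it fails. Then there is a sequence of instances, with $\gamma\to0$, in which the event $\mathcal E=\{E\le\gamma\}$ has probability bounded below. Along this sequence the fixed noise tends to zero. By the gain bound, all $z_t$ are bounded in probability, which we write as $O_P(1)$.

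For $t<n$ we have $\rho_t\ge\operatorname{dist}(x_t,\operatorname{span}(x_0,\dots,x_{t-1}))$. By (3) and induction, these distances are bounded away from zero in probability. So $X=[x_0,\dots,x_{n-1}]$ satisfies $X^{-1}=O_P(1)$, and $\mathcal L_n$ is the graph of
$$F=[u_0,\dots,u_{n-1}]X^{-1}=O_P(1).$$

The matrix $A_F=A+BF$ is determined by $g_0,\dots,g_{n-1}$, and $A_Fx_t=x_{t+1}-w_t$ for $t<n$. Hence $[x_0,A_Fx_0,\dots,A_F^{n-1}x_0]=X+o_P(1)$. With probability arbitrarily close to one, $A_F$ therefore lies in a fixed compact set of matrices that have a cyclic vector.

For $n\le t<n+m$, let $q_t^x$ be the state part of $q_t$, and put $b_t=g_t-A_Fq_t^x$. Given the earlier answers, $b_t$ is Gaussian with identity covariance. The map $z\mapsto\Theta z-A_Fx$ vanishes on $\mathcal L_n$ and sends $q_t$ to $b_t$. Thus
$$x_{r+1}=A_Fx_r+\sum_{t\ge n}(q_t^\top z_r)\,b_t+w_r,\tag{14}$$
where $q_t^\top z_r=0$ for $t>r$.

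We show by downward induction on $t$, from $\min(j,n+m)-1$ to $n$, that $f=(q_t^\top z_r)_{t\le r<j}$ tends to zero in probability on $\mathcal E$. Put $k'=t-n+1$ and $i=j-1-t$. The definition of $\kappa$ gives $i\le\lceil n/k'\rceil-1$, so $ik'<n$.

Unroll (14) from time $t$ and use the induction hypothesis. On $\mathcal E$,
$$a+f(A_F)b_t+V\theta=o_P(1).\tag{15}$$
Here $V$ has the $i(k'-1)$ columns $A_F^rb_s$, with $r<i$ and $n\le s<t$. The data $(a,V,A_F,f_0)$ are determined before $b_t$ is revealed. These data, and also $b_t$, $f$ and $\theta$, are $O_P(1)$.

Fix such data with $A_F$ cyclic. Consider the set of $b\in\mathbb R^n$ for which $a+f(A_F)b+V\theta=0$ holds for some $\theta$ and some $f\ne0$ with the prescribed $f_0$. Divide the polynomials $f$ into finitely many classes according to their greatest common divisor with the characteristic polynomial of $A_F$.

If this divisor has degree $r$, the class has at most $i-r$ free parameters. Cyclicity gives $\dim\ker f(A_F)=r$. So for each $f$ in the class, the solutions $b$ lie in an affine space of dimension at most $i(k'-1)+r$. The whole solution set is semialgebraic of dimension at most $ik'<n$, and hence is null.

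Now restrict the data, $b$, $f$ and $\theta$ to compact sets, with $A_F$ cyclic and $|f|$ bounded away from zero. The measure of the set of $b$ that solve the equation up to an error $\gamma'$ tends to zero with $\gamma'$, uniformly in the data. Indeed, along any convergent sequence of data, a point that lies in infinitely many of these sets solves the limiting equation exactly. The reverse Fatou lemma then applies. Since $b_t$ has a bounded conditional density, (15) forces $f\to0$ in probability on $\mathcal E$.

Thus $\operatorname{dist}(z_r,\mathcal L_n)\to0$ in probability on $\mathcal E$ for all $r<j$. By (8), the same holds for $|x_0|=1$, which is a contradiction. ∎

*Proof of Lemma 4.* Put $S=|x_{t_0}|$, $\Lambda=(b\sigma)^L$ and $\vartheta=\alpha/(2\Lambda)$. Choose $\delta$ so that, with probability at least $1-\alpha/2$, all $|w_t|\le\delta$ in the block.

On this event and for large $S$, (2) gives $|x_t|\le2\Lambda S$ throughout the block. It also shows that if $|x_t|\le\vartheta S$ at some time, then $|x_{t_0+L}|\le\alpha S$. So it suffices to show that $\mathbb P(\mathcal E)\le\alpha/2$, where
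$$\mathcal E=\{\text{all }|w_t|\le\delta\text{ in the block, and }\vartheta S<|x_t|\le2\Lambda S\text{ for }t_0\le t\le t_0+L\}.$$

Let $\phi_t=x_t$ in case (K) and $\phi_t=(x_t,u'_t)$ in case (U). Select a piece that makes the pattern good. Its *learning period* consists of its first $n'$ steps if it is fresh, and of its first $n'(h+1)$ steps otherwise. At least $h$ more steps of the piece follow.

**Claim.** For every $\eta>0$ there is $\gamma>0$ such that, for large $S$, the following holds on $\mathcal E$ except with probability $\alpha/2$. The learning period contains $n'$ regressors $\phi_t$, each at distance at least $\gamma S$ from the span of the preceding selected ones.

Assume the claim. The regressors are $O(S)$, so their matrix has least singular value at least a constant times $S$. In each of the next $h$ steps, the true model explains all the data since the start of the piece. So does $\hat\Theta_t$, because the algorithm uses the longest consistent suffix. The error in $(A,B')$ is therefore $O(\delta/S)$.

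By (1) and uniform continuity of $K$, the state after these $h$ steps has norm at most $(C_2\eta+o(1))S$, where $C_2$ does not depend on $\eta$. Choose $\eta$ with $C_2\eta<\vartheta$. For large $S$ this is incompatible with $\mathcal E$, and the lemma follows. It remains to prove the claim.

*A fresh piece.* As in Lemma 3, we may replace the law of its parameter by the Gaussian law, at the cost of a constant factor in probability. Let $\rho_t$ be the distance of $\phi_t$ from the span of the earlier regressors of the piece. The first such distance exceeds $\vartheta S$ on $\mathcal E$.

Suppose that $\rho_t\ge\gamma_1S$ and that the regressors up to time $t$ do not span $\mathbb R^{n'}$. Let $c=(c_x,c_u)$ be a unit normal to them, with $c_u=0$ in case (K). Take a small $\lambda>0$.

- If $|c_u|\ge\lambda$, the dither at time $t+1$ gives $\mathbb P(\mathcal E,\ |c^\top\phi_{t+1}|\le\lambda^2S)=O(\lambda/\eta)$.
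- If $|c_u|<\lambda$, the same event forces $|c_x^\top x_{t+1}|=O(\lambda S)$. As in (3), $x_{t+1}$ contains an independent Gaussian term $\sigma\rho_tg_t$. So the probability is $O(\lambda/\gamma_1)$.

Choosing the $n'-1$ values of $\lambda$ successively small proves the claim for a fresh piece.

*The first piece.* Here the parameter is an arbitrary fixed element of $\sigma\Omega$, and we write $(A,B')$ for its matrices. Split the learning period into $n'$ intervals of $h+1$ steps. At the start $t$ of an interval, let $c$ be a unit normal to the regressors already selected.

Put $v_0=c_u$ and $v_r=(A^{r-1}B')^\top c_x$ for $1\le r\le h$. By Assumption 2 and compactness, $\max_r|v_r|\ge v_*>0$. Let $r$ be the first index with $|v_r|\ge v_*\lambda^{h-r}$. Then $|v_{r'}|\le\lambda|v_r|$ for all $r'<r$. On $\mathcal E$,
$$c^\top\phi_{t+r}=c_x^\top A^rx_t+\sum_{s=0}^rv_{r-s}^\top u'_{t+s}+O(\delta)=a+\eta|x_t|\,v_r^\top\zeta_t+O(\lambda|v_r|S+\delta),$$
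where $a$ is determined before $\zeta_t$ is drawn.

One-dimensional projections of $\zeta_t$ have bounded density. So for large $S$, except with probability $O(\lambda/\eta)$, we have on $\mathcal E$
$$|c^\top\phi_{t+r}|\ge\lambda|v_r|S\ge v_*\lambda^{h+1}S.$$
Select this regressor. Taking $\lambda$ small and summing over the $n'$ intervals proves the claim. ∎
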